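# How Far Can Token Reordering Take Multi Resolution Self-Attention?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiresolution (MRA) attention approximates an attention matrix by constant dyadic squares, and it relies on neighboring tokens being similar. We ask how much of this locality can be created by permuting the tokens. In fixed head dimension $d$, the best order leaves $n^{2-1/\lfloor d/2\rfloor}$ squares in the worst case, up to logarithmic factors. For long sequences with logits bounded by $\lambda$, it leaves $n\lambda^{d/2-\sqrt d+O(d^{1/4})}$. The second bound rests on a new packing theorem for polytopes with few facets, which improves on both the Dudley–Bronshteyn–Ivanov bound and the upper bound theorem in the range between them. We also show that, for any matrix, an order within a factor $O(\log^2 n)$ of optimal can be found in polynomial time.

## 1. Introduction

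Self-attention on $n$ tokens involves an $n\times n$ matrix, and efficient Transformers replace it by something with a short description. Zeng et al. (2022) use a combination of dyadic squares: large ones where attention varies slowly, small ones elsewhere.

**Reordering.** Unlike rank or sparsity, this description depends on the order of the tokens. After their Lemma 4.1, Zeng et al. suggest that missing locality can be restored by permuting the queries and keys, for example by hashing. They do not quantify the gain. There is much to gain, since a bad order forces $\Omega(n^2)$ squares even for $d=1$. But one order of the keys must serve all queries at once. How many squares remain after the best possible permutation?

**Contributions.** We answer this question in fixed dimension. Let $\lambda$ bound the logits and put $h=\lfloor d/2\rfloor$. For $d\ge6$, the worst case is as follows, up to logarithmic factors (Theorem 4.1).

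| Logit scale | Squares needed in the best order |
|---|---|
| $C\log n\le\lambda\le n^{2/d}$ | $n\,\lambda^{d/2-\sqrt d+O(d^{1/4})}$ |
| $\lambda=n^{2/(d-t)}$, with $\sqrt d\le t\le h$ | $n^2\lambda^{-d/(2t)+O(\sqrt{d/t})}$ |
| $\lambda\ge Cn^{2/h}\log n$ | $n^{2-1/h}$ |

The last row holds for every $d\ge2$. Thus reordering guarantees near-linear size at all polynomial logit scales exactly when $d\le3$.

There are two ingredients. Theorem 3.1 reduces the choice of order to independent clustering problems, one per resolution. Theorem 4.2, the main technical result, bounds the number of keys that $m$ queries can tell apart.

## 2. Preliminaries: Self-attention and Dyadic Blocks

### 2.1 Self-attention

Let $n\ge2$ be a power of two and let $Q,K\in\mathbb R^{n\times d}$. Assume that the entries of $QK^T$ have absolute value at most $\lambda$, where $\lambda\ge2$. Write
$$S=\operatorname{Softmax}(QK^T),\qquad S_{ij}=e^{-M_{ij}}.$$
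The matrix $(1+M_{ij})$ has rank at most $d+1$, and its entries lie in $[1,\,1+2\lambda+\log n]$.

Multiplicative constants may depend on $d$. Constants in the exponents of the table are absolute. The symbols $\tilde O$ and $\tilde\Omega$ hide powers, depending on $d$, of $\log(n\lambda)/\varepsilon$, where $\varepsilon$ is the accuracy.

**Related Work on Reordering and Fast Attention.** Reformer (Kitaev et al., 2020) and PBS-Attn (Wang et al., 2025) permute tokens heuristically to obtain block structure. In geometry, spanning paths with low crossing number order points so that every halfspace becomes $O(n^{1-1/d})$ intervals (Chazelle & Welzl, 1989).

Gupta et al. (2025) compute attention in time $\tilde O(n^{2-1/d})$. Huang & Chen (2026) improve this to $\tilde O(n^{2-2/(h+1)})$, using blocks that need not be constant or respect a common order. Sui et al. (2026) identify $d/2$ as the sharp exponent of the logit scale for approximate rank. These results do not determine the size of the best reordered MRA.

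### 2.2 Dyadic Blocks

For $s\in\{1,2,4,\dots,n\}$, let $B^s_{x,y}$ be the indicator matrix of $(sx-s,sx]\times(sy-s,sy]$. These matrices form the frame of Zeng et al. A *$k$-block matrix* is a real linear combination of at most $k$ of them.

We measure error in the entrywise norm $\|\cdot\|_1$. Error $\varepsilon n$ in $S$ changes the average output row by at most $\varepsilon$ times the largest norm of a value vector.

Let $\mathsf B_d(n,\lambda,\varepsilon)$ be the least $k$ with the following property: every $S$ as above, after some permutation of its rows and some permutation of its columns, is within $\varepsilon n$ of a $k$-block matrix.

**Remark 2.1.** A $k$-block matrix is constant on the cells of a partition into at most $1+3k\log_2n$ dyadic squares. Replacing these constants by the means of $S$ at most doubles the error. Our upper bounds therefore also hold for disjoint squares carrying their true averages.

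## 3. MRA view of Token Order

Let $A$ be any real $n\times n$ matrix, and charge a price $\theta>0$ per block. Define
$$\mathrm{OPT}_\theta(A)=\min\big(\|A^{\pi,\sigma}-\hat A\|_1+\theta k\big),$$
where the minimum is over row orders $\pi$, column orders $\sigma$, integers $k\ge0$ and $k$-block matrices $\hat A$.

At resolution $s$, a block costs $\theta/s^2$ per entry. We therefore compare rows in the truncated distance
$$\rho_s(i,i')=\sum_j\min\{|A_{ij}-A_{i'j}|,\ \theta/s^2\}.$$
Let $\rho_s(I,I')$ be its mean over $I\times I'$. The *spread* of a partition of the rows into groups of size exactly $s$ is $\sum_I s\,\rho_s(I,I)$. Define the spread of a column partition in the same way. Let $c_s$ be the least row spread plus the least column spread.

**Theorem 3.1.** *For every $A$ and $\theta$,*
$$\tfrac14\max_s c_s\ \le\ \mathrm{OPT}_\theta(A)\ \le\ \theta+5\sum_s c_s .$$
*A randomized polynomial-time algorithm finds orders and an approximant of expected cost $O(\log^2n)\,\mathrm{OPT}_\theta(A)$.*

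The partitions at different resolutions need not be nested. A transportation problem assembles them into one tree (§A.1). Clustering rows and columns separately is known to work for co-clustering at a single resolution (Anagnostopoulos et al., 2012).

## 4. The Worst Case over Attention Matrices

**Theorem 4.1.** *Fix $d\ge2$, and let $0<\varepsilon\le1/(2d)$. There is a constant $C$ such that the following hold.*

*(a) $\mathsf B_d(n,\lambda,\varepsilon)=\tilde O(n^{2-1/h})$. If $\lambda\ge Cn^{2/h}\log n$, then $\mathsf B_d(n,\lambda,\varepsilon)=\Omega(n^{2-1/h})$.*

*(b) Put $t=\max\{\sqrt d,\ d-2\log_\lambda n\}$ and $\gamma=\frac12(d-t-d/t)$. Then*
$$\mathsf B_d(n,\lambda,\varepsilon)=\tilde O\big(n\,\lambda^{\gamma+\frac52\sqrt{d/t}}\big).$$
*If $t\le h$ and $\lambda\ge C\log n$, then $\mathsf B_d(n,\lambda,\varepsilon)=\tilde\Omega(n\,\lambda^{\gamma-1/2})$.*

### 4.1 How many keys can $m$ queries tell apart?

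To apply Theorem 3.1, we need to group the keys into few classes of similar ones, and likewise the queries.

**Theorem 4.2.** *Let $\Lambda\ge2$ and $0<\xi\le1$. Consider an $N\times m$ matrix of rank at most $d+1$ with entries in $[1,\Lambda]$. Suppose that any two rows differ by a factor greater than $1+\xi$ in some column. Then, up to a factor $O\big((\log(2\Lambda)/\xi)^{O_d(1)}\big)$,*

*(i) $N\le m^{\lfloor d/2\rfloor}$;*

*(ii) $N\le m^{t^2/d}\,\Lambda^{d/2-t+\frac52t\sqrt{t/d}}$ for every real $t\in[1,d]$.*

Part (i) is a routine consequence of the upper bound theorem (McMullen, 1970). The other classical bound is $\Lambda^{(d-1)/2}$. It comes from convex approximation (Dudley, 1974; Bronshteyn & Ivanov, 1975) and also governs volume growth in Hilbert geometry (see Vernicos & Walsh, 2018). The first bound makes no use of the precision, and the second makes no use of $m$.

Part (ii) uses both. For example, when $m=\Lambda^{\sqrt d/2}$ it lowers the exponent from $(d-1)/2$ to $(d-\sqrt d)/2+O(d^{1/4})$. The construction in §4.2 shows that this is the true value.

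**Why should it hold?** View the rows as points of a polytope with $O(m)$ facets, and zoom in on a random one. Each independent facet direction that becomes visible removes half a dimension of entropy from all finer scales. A large packing therefore sees few directions at most scales.

The packing could try to postpone its facets, so that they help identify the point while costing little entropy. We show that this fails. In a nearly extremal packing, a late facet has already spent a proportional share of its $\log m$ entropy on the coarse position of the point.

Our basic counting tool, Lemma A.1, is an axis-by-axis version of the volume-sensitive bound on Macbeath regions of Arya et al. (2019).

**Remark 4.3.** Every $d$-polytope of unit diameter with $m$ facets is within Hausdorff distance $\delta$ of the convex hull of
$$m\,\delta^{-(d/2-\sqrt d+\frac52d^{1/4})}\operatorname{polylog}(1/\delta)$$
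of its vertices. To see this, put it in John position with facets $\langle u_j,z\rangle\le1$. Apply (ii) with $t=\sqrt d$ and $\xi=1$ to the vertex–facet matrix $1+\text{slack}/\delta$, keeping a maximal separated set of rows.

A unit direction maximized at a vertex $v$ is a combination $\sum\alpha_ju_j$ of facets tight at $v$, with $\alpha_j\ge0$ and $\sum\alpha_j\le d$. Some retained vertex has slack at most $\delta$ on all these facets, so it loses at most $d\delta$. Rescaling $\delta$ proves the claim.

### 4.2 Which inputs defeat every order?

Split the head into $p$ slots. Each key stores one grid point per slot, and each query looks up one value in one slot. A single slot is the usual paraboloid lifting of a grid, also used by Sui et al. (2026). However the keys are ordered, adjacent keys disagree in some slot, and the queries for that slot separate them.

**Proposition 4.4.** *Let $1\le p\le d/2$ and $r\ge1$ be integers with $p\,r^{d-p}\le n$. If $\lambda\ge dr^2\log(20n)$ and $\varepsilon\le1/(2d)$, then*
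$$\mathsf B_d(n,\lambda,\varepsilon)\ \ge\ \frac{2n}{5d}\;r^{\,d+1-p-\lceil d/p\rceil}.$$

The proof in §A.3 also allows arbitrary rescaling of the rows of the approximant, so it covers normalization after approximation. With a factor two lost, it covers the isotropic 2D Haar basis as well.

### 4.3 What is the overall complexity?

Partial sums multiply a $k$-block matrix by a vector in $O(n+k)$ operations. For long sequences, Theorem 4.1(b) therefore gives a cost per token of $\lambda^{d/2-\sqrt d+O(d^{1/4})}$, up to logarithms, once the representation is known. Its exponent is about $\sqrt d$ below the one for low rank.

At large logit scales, Theorem 4.1(a) gives a separation. For $d\ge4$ we have $2-1/h>2-2/(h+1)$. So no ordering rule, block selection rule or choice of coefficients lets MRA match the running time of Huang & Chen (2026).

## 5. Conclusion

We have determined the worst-case exponent of optimally reordered MRA attention in the sequence length, and the first two terms of its exponent in the logit scale. Reordering restores near-linear size through dimension three. In higher dimensions it still saves a polynomial factor, but independent lookups within one head prevent it from doing more.

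Some limitations remain. The $O(d^{1/4})$ gap in the exponent is open, and the hidden factors grow with $d$. Our ordering algorithm reads the whole matrix. Our upper bounds concern unmasked attention with freely chosen blocks, and we do not show that the pooled-score rule of Zeng et al. finds those blocks.

## A. Appendix

### A.1 Analysis of the Ordering: Theorem 3.1

**Lower bound.** Take an optimal solution with $k$ blocks, and group the rows into dyadic intervals of length $s$. Split the spread into contributions from the $s\times s$ dyadic squares.

At most $k$ squares contain a strictly smaller block of $\hat A$, and each contributes at most $\theta$. On any other square $\hat A$ is constant, so the contribution is at most twice the error there. The row spread is thus at most $2\,\mathrm{OPT}_\theta$, and so is the column spread.

**Upper bound.** Suppose we are given row partitions with spreads $a_s$. Assign a group $I$ of size $s$ to each group $I'$ of size $2s$ with weight $|I\cap I'|/s$. Every $I$ sends weight one, and every $I'$ receives weight two.

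Apply the triangle inequality through each shared row, and use $\rho_s\le4\rho_{2s}$. This bounds the total $\rho_s$-cost of the assignment by $(a_s+4a_{2s})/s$. Transportation polytopes are integral, so a minimum-cost flow gives a two-to-one parent map $I\mapsto I^+$ with
$$\sum_I s\,\rho_s(I,I^+)\le a_s+4a_{2s}.$$

These maps form a complete binary tree whose leaves are the rows. The leaves below a node $I$ need not belong to the group $I$. Order the rows by this tree, and do the same for the columns.

Choose independent uniform representatives $i_I\in I$ and $j_J\in J$. Give the dyadic square below the nodes $I,J$ the coefficient
$$\delta_{I,J}=A_{i_Ij_J}-A_{i_{I^+}j_{J^+}},$$
omitting the second term at the root. The resulting sum telescopes to the permuted matrix $A$. Keep the root and the terms with $s^2|\delta_{I,J}|>\theta$. The cost is at most $\theta$ plus the sum, over the other squares, of $s^2\min\{|\delta_{I,J}|,\theta/s^2\}$.

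Split each difference at $A_{i_{I^+}j_J}$. For fixed $I$, the first parts sum over $J$ to $s\rho_s(I,I^+)$ in expectation. For fixed $J$, the second parts sum over $I$ to $s\rho_s(J,J^+)$ in expectation, because each $I^+$ has size $2s$ and occurs twice. Summing over $s$ proves the upper bound.

**Algorithm.** Consider choosing $n/s$ centers among the rows, with repetition, each serving exactly $s$ rows. The least total service distance is at most the least spread. Conversely, any solution yields a partition whose spread is at most twice its service distance.

Every $n$-point metric embeds, in polynomial time, into a random dominating tree metric with expected stretch $O(\log n)$ (Fakcharoenphol et al., 2004). On a rooted tree, the optimal service distance for given centers is $\sum_e\ell_e|n_e-sk_e|$. Here $\ell_e$ is the length of edge $e$, and $n_e,k_e$ count the rows and centers below it. Dynamic programming over the $k_e$ minimizes this sum.

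We thus approximate every $c_s$ within $O(\log n)$, and the construction above has expected cost $\theta+O(\log^2n)\mathrm{OPT}_\theta$. Return the better of this solution and $\hat A=0$. The latter is optimal whenever $\mathrm{OPT}_\theta<\theta$. ∎

### A.2 Analysis of the Packing: Theorem 4.2

We use the following volume bound. In a function space of dimension at most $d+1$, consider positive functions within a constant factor of a given $f$. At most $O(\xi^{-d-1})$ of them can pairwise differ somewhere by a factor $1+\xi$. This follows by packing balls in the norm $\sup|\cdot|/f$.

**Normalization.** Repeat a column $d$ times, and choose a subspace $V$ of dimension exactly $d+1$ that contains the rows. By the volume bound, we may pass to rows that pairwise differ by a factor greater than $4$ somewhere.

Losing a further factor $O(\log\Lambda)$, assume that all first entries lie in $[\mu,2\mu)$. Rescale each row so that its first entry is $\mu$. The entries now lie in $[1/2,\Lambda]$, and any two rows differ somewhere by a factor greater than $2$. The rows are interior points of the $d$-dimensional polytope
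$$P=\{z\in V:\ z_1=\mu,\ 0\le z_j\le2\Lambda\ \text{for all }j\}.$$

**Proof of (i).** Move the facets slightly inward to make the polytope simple. It then has a triangulation with $O(m^{\lfloor d/2\rfloor})$ simplices (McMullen, 1970; Clarkson, 1988).

In any row, the barycentric coordinates below $1/(16(d+1)\Lambda)$ account for at most a quarter of each entry. Record the simplex, the set of these small coordinates, and every other coordinate to within a factor $3/2$. Rows with the same record agree within a factor $2$, so they coincide. There are $O(m^{\lfloor d/2\rfloor}\log^{d+1}\Lambda)$ records. ∎

For (ii), we first count caps. Among the affine functions that are at least $1$ on $P$, fix a maximal $1$-separated net in the metric $\sup_P|\log(f/g)|$. Let $[f]$ be a net function within distance $1$ of $f$. Write $f\asymp g$ if the two functions agree on $P$ within a constant factor. By the volume bound, knowing $f$ up to $\asymp$ leaves $O(1)$ choices for $[f]$.

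The *cap* of $f$ is $C(f)=\{z\in P:f(z)\le2\min_Pf\}$. Let $z_f+E_f\mathbb B$ be its inscribed John ellipsoid, where $\mathbb B$ is the unit ball and $E_f$ is symmetric positive definite. Denote the semi-axes by $e^{-b_i(f)}$.

Contracting a point $z\in P$ toward a minimizer of $f$, with ratio $\min_Pf/f(z)$, moves it into the cap. John's theorem therefore gives
$$|E_f^{-1}(z-z_f)|=O(f(z))\qquad(z\in P).\tag{1}$$

Below, $H$ denotes Shannon entropy. We use Gibbs' inequality in the form $H(X)\le\mathbb E\log(1/q(X))+\log\sum q$ for positive weights $q$.

**Lemma A.1.** *Let $\mathcal K\subseteq P$ be a convex body, and use coordinates in which it contains a unit ball and has diameter $O(1)$. Let $R\ge1$. Let $f$ be a random net function with $\min_Pf=O(1)$, $C(f)\subseteq\mathcal K$, and $f=O(R)$ on $\mathcal K$. Then*
$$H(f)\le\mathbb E\sum_{i=1}^d\min\{b_i(f),\ \log R-b_i(f)\}+O(1).$$

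*Proof.* We combine a point and a normal into one vector, following Dudley (1974) and Minty (1962).

The hypotheses give $|\nabla f|=O(R)$. The cap contains a copy of $\mathcal K$ contracted with ratio $\Omega(1/R)$, so $\|E_f^{-1}\|=O(R)$. For $|v|\le c$, where $c\le1/2$ is a small constant, put
$$z_v=z_f+E_fv,\qquad f_v(z)=f(z)-\langle v,E_f^{-1}(z-z_f)\rangle .$$
By (1), $f/2\le f_v\le2f$ on $P$. The points $z_v-\nabla f_v/R$ fill a translate $\Gamma_f$ of $c(E_f+E_f^{-1}/R)\mathbb B$. All the sets $\Gamma_f$ lie in one ball of radius $O(1)$.

Suppose that $\Gamma_f$ meets $\Gamma_g$, say $z_v-\nabla f_v/R=z_w-\nabla g_w/R$, where $z_w=z_g+E_gw$. Taking the inner product with $z_v-z_w$ gives
$$f_v(z_w)+g_w(z_v)\le f_v(z_v)+g_w(z_w)=O(1).$$
Thus $f(z_w)=O(1)$. Since $f\ge0$ on $z_w+\frac12E_g\mathbb B$, we get $|E_g\nabla f|=O(1)$. Now (1), applied to $g$, gives $f=O(g)$. By symmetry, $f\asymp g$.

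So every point lies in $O(1)$ of the sets $\Gamma_f$, and
$$\sum_f\prod_i\big(e^{-b_i(f)}+e^{b_i(f)}/R\big)=O(1).$$
Gibbs' inequality finishes the proof. ∎

**Proof of (ii).** Put $T=\log(4\Lambda)$. We may assume that $T$ exceeds a large constant, since otherwise $N=O(1)$. Write $\lesssim$ for inequality up to an additive $O(\log T)$. Let $x$ be a uniformly random row, and define the deficit
$$\Delta=dT/2-\log N .$$

The functions $y(z)=z_j/x_j$ satisfy $y(x)=1$ and $0\le y\le e^T$ on $P$. Choose $d$ of them, $y_1,\dots,y_d$, whose gradients have the largest determinant in absolute value. By Cramer's rule, each of the functions satisfies
$$y-1=\sum_i\alpha_i(y_i-1),\qquad|\alpha_i|\le1.\tag{2}$$

For $\mathcal S\subseteq[d]$ and $0\le\tau\le T$, put
$$F^{\mathcal S}_\tau=1+e^{\tau-T}\sum_{i\in\mathcal S}y_i,\qquad F_\tau=F_\tau^{[d]}.$$
These functions are $O(1)$ at $x$ and $O(e^\tau)$ on $P$. Let
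$$G=\lfloor\sqrt{d/t}\rfloor+1\ge2,\qquad\tau_g=gT/G,\qquad T'=\tau_{G-1},\qquad U_g=[F_{\tau_g}].$$

The label $U_0$ takes $O(1)$ values. If rows $x,x'$ share the label $U_G$, then $y_i(x')=O(1)$ for all $i$. By (2), $x'_j=O(x_j)$ for all $j$, and the reverse holds by symmetry. Hence $U_G$ determines $x$ up to $O(1)$ choices.

*Step 1: select the visible directions.* Let $\ell_i$ be the linear part of $y_i$, and put $\eta=1/(2\,d!)$. The sets $D_g=e^{\tau_g-T}(P-x)$ increase with $g$. For $g\le G-1$ we have $\ell_i\ge-e^{\tau_g-T}\ge-\eta$ on $D_g$.

Start with $\mathcal S_0=\emptyset$. For $g=1,\dots,G-1$, enlarge $\mathcal S_{g-1}$ to $\mathcal S_g$ by repeating the following operation as long as possible. Find $w\in D_g$ with $\max_i\ell_i(w)=1$ and $\ell_i(w)\le\eta$ for every selected $i$. Select an index attaining the maximum, and call $w$ its witness.

Form the matrix of the selected $\ell_i$ evaluated at the witnesses, in order of selection. Its diagonal entries are $1$. In absolute value, all entries are at most $1$, and those above the diagonal are at most $\eta$. Its determinant is therefore at least $1/2$.

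When the operation is no longer possible, scaling toward $0$ shows that every $w\in D_g$ satisfies
$$\max_i\ell_i(w)\le\max\Big\{1,\ \eta^{-1}\max_{i\in\mathcal S_g}\ell_i(w)\Big\}.$$
It follows that
$$F_{\tau_g}\asymp F^{\mathcal S_g}_{\tau_g}.\tag{3}$$

*Step 2: each visible direction costs entropy.* Put $t_g=\mathbb E|\mathcal S_g|$ and $R=e^{T/G}$. Fix $0\le g\le G-1$ and condition on $U_g=u$. Let $\mathcal K=\{z\in P:u(z)\le C_1\}$ for a large constant $C_1$, and put $\mathcal K$ in John position. Since $F_{\tau_g}\le F_{\tau_{g+1}}\le RF_{\tau_g}$, Lemma A.1 applies to $U_{g+1}$.

The body $\mathcal K$ contains $x$ and the points $x+e^{T-\tau_g}w$ for all witnesses $w$ of $\mathcal S_g$. By the determinant bound, the linear map $L=(e^{\tau_g-T}\ell_i)_{i\in\mathcal S_g}$ has a right inverse of norm $O(1)$.

On $C(U_{g+1})$, however, $L$ varies by only $O(1/R)$. So at least $|\mathcal S_g|$ semi-axes of this cap are $O(1/R)$. Each of them contributes at most $O(1)$ in Lemma A.1, and every other axis contributes at most $\frac12\log R$. Thus
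$$H(U_{g+1}\mid U_g)\lesssim(d-t_g)\,T/(2G).$$

Put $\bar t=\frac1{G-1}\sum_{g=1}^{G-1}t_g$. Summing over all steps, and then over the steps from $g$ onward, gives
$$\bar t\,T'/2\lesssim\Delta,\qquad d\tau_g/2-\Delta\lesssim H(U_g)\quad(0\le g\le G).\tag{4}$$

*Step 3: a small deficit makes the caps nearly round.* From now on, put $P$ in John position. Apply Lemma A.1 to $U_g$ with $\mathcal K=P$ and $R=e^{\tau_g}$. Together with (4), it gives
$$\mathbb E\sum_i|b_i(U_g)-\tau_g/2|\lesssim\Delta.\tag{5}$$

Let $X_\tau$ be the grid cube of side $e^{-\tau/2}$ that contains $x$. By (1), any random net function $f$ with $f(x)=O(1)$ satisfies
$$H(X_\tau\mid f)\lesssim\mathbb E\sum_i(\tau/2-b_i(f))_+ .\tag{6}$$
In particular, $H(X_{\tau_g}\mid U_g)\lesssim\Delta$.

By (2), all ratios $z_j/x_j$ are $O(1)$ on $C(U_G)$. For a small constant $c$, they therefore lie in $[3/4,5/4]$ on $x+cE_{U_G}\mathbb B$. These ellipsoids are consequently disjoint for distinct rows.

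The part of such an ellipsoid within distance $e^{-T/2}$ of $x$ has volume at least a constant times
$$\exp\Big(-dT/2-\sum_i(b_i(U_G)-T/2)_+\Big).$$
Pack these parts near one grid cube. Gibbs' inequality and (5) give $H(x\mid X_T)\lesssim\Delta$. Since $H(X_T\mid X_\tau)\lesssim d(T-\tau)/2$, we obtain
$$d\tau/2-2\Delta\lesssim H(X_\tau)\qquad(0\le\tau\le T).\tag{7}$$

*Step 4: late directions carry less new information.* Let $Y=[F^{\mathcal S}_{T'}]$, where $\mathcal S$ may depend on $x$, and let $\tau=\tau_g\le T'$. We use Lemma A.1, then $b_i(Y)\ge-O(1)$, and then (6) and (7):
$$\begin{aligned}\frac{\tau}{T'}H(Y)&\lesssim\frac{\tau}{T'}\,\mathbb E\sum_i\min\{b_i(Y),T'/2\}\\&\lesssim\mathbb E\sum_i\min\{b_i(Y),\tau/2\}\\&\lesssim H(X_\tau)-H(X_\tau\mid Y)+2\Delta.\end{aligned}$$
The difference of entropies in the last line equals $H(Y)-H(Y\mid X_\tau)$. Also $H(Y\mid U_g)\le H(Y\mid X_\tau)+H(X_\tau\mid U_g)$. Therefore
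$$H(Y\mid U_g)\lesssim(1-\tau_g/T')\,H(Y)+3\Delta.\tag{8}$$

*Step 5: combine the estimates.* For $1\le g\le G-1$, let $Y_g=[F_{T'}^{\mathcal S_g\setminus\mathcal S_{g-1}}]$. This label is determined, up to $O(1)$ choices, by the columns $j$ involved and their entries $x_j$ to within a factor $2$. So
$$H(Y_g)\lesssim(t_g-t_{g-1})\log m .$$

By (3), $U_g\asymp1+e^{\tau_g-T'}(Y_1+\dots+Y_g)$. Hence $Y_1,\dots,Y_g$ determine $U_g$ up to $O(1)$ choices. The chain rule, (8) and summation by parts give
$$\begin{aligned}H(U_{G-1})&\lesssim\sum_{g=1}^{G-1}H(Y_g\mid U_{g-1})\\&\lesssim\sum_{g=1}^{G-1}\Big(1-\frac{g-1}{G-1}\Big)(t_g-t_{g-1})\log m+3(G-1)\Delta\\&=\bar t\log m+3(G-1)\Delta.\end{aligned}$$

Put $\Delta^+=\Delta+C_2\log T$ for a large constant $C_2$. By (4), $\Delta^+>0$ and $\bar t\le2\Delta^+/T'$. Inserting the lower bound on $H(U_{G-1})$ from (4), we find
$$\Delta^+\Big(\log m+\tfrac32GT'\Big)\ \ge\ \frac{d\,T'^2}{4}.$$
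The arithmetic–geometric mean inequality now yields
$$\Delta^++\frac{t^2}{d}\Big(\log m+\tfrac32GT'\Big)\ \ge\ tT'.$$

Finally, $T'=T-T/G$, $GT'=(G-1)T$, and $G-1\le\sqrt{d/t}\le G$. Hence
$$\log N=\frac{dT}2-\Delta\ \lesssim\ \frac{t^2}{d}\log m+\Big(\frac d2-t+\frac52\,t\sqrt{t/d}\Big)T .\qquad∎$$

### A.3 Analysis of the Hard Inputs: Proposition 4.4

Write $d=\sum_{a=1}^p(d_a+1)$ with $1\le d_a\le\lceil d/p\rceil-1$. Put $N=r^{d-p}$ and $\beta=\log(20n)$.

For every tuple $(u_1,\dots,u_p)$ with $u_a\in\{1,\dots,r\}^{d_a}$, create the *active* key $(u_a,|u_a|^2)_{a\le p}$. The other $n-N$ keys are zero, which corresponds to $u_a=0$ in every slot.

For each $a$ and each $v\in\{1,\dots,r\}^{d_a}$, create $\lfloor n/(pr^{d_a})\rfloor\ge n/(2pr^{d_a})$ copies of the query that equals $\beta(2v,-1)$ in slot $a$ and zero elsewhere. The remaining queries are zero.

The logits of this query are $\beta(|v|^2-|v-u_a|^2)$, which are at most $\lambda$ in absolute value. Exactly $N/r^{d_a}$ keys have $u_a=v$, and their logits exceed all others by at least $\beta$. The attention weights of a matching and a nonmatching key therefore differ by between $0.9\,r^{d_a}/N$ and $r^{d_a}/N$.

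Fix any orders, and pair columns $2y-1$ and $2y$. Call the two entries of one row in a pair of columns a *domino*. Each active key differs from its partner in some slot $a$. Mark its dominoes in the rows that look up $u_a$ in that slot. Different keys mark different dominoes. The differences across all marked dominoes sum to at least $0.45\,n/p\ge0.9\,n/d$.

Every dyadic square of side at least $2$ is constant on every domino. So a $k$-block matrix is constant on all but at most $k$ dominoes. On a domino where it is constant, its error is at least the difference across that domino. Hence
$$\frac{n}{2d}\ \ge\ \varepsilon n\ \ge\ \frac{0.9\,n}{d}-k\,\frac{r^{\lceil d/p\rceil-1}}{N},$$
which is the claim. ∎

### A.4 Analysis of the Overall Bound: Theorem 4.1

**Lower bounds.** For (a), apply Proposition 4.4 in dimension $2h$, with $p=h$ and $r=\lfloor(n/h)^{1/h}\rfloor$.

For (b), take $p=\lceil t\rceil\le h$ and $r=\lfloor c\sqrt{\lambda/\log n}\rfloor$ for a small constant $c$. The condition $pr^{d-p}\le n$ follows from $\lambda^{(d-t)/2}\le n$. The exponent of $r$ is at least $d-p-d/p\ge2\gamma-1$.

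**Upper bounds.** Let $\kappa=n^{1-1/h}$ in case (a), and $\kappa=\lambda^{\gamma+\frac52\sqrt{d/t}}$ in case (b). In both cases $\kappa\ge1$. Put $\xi=c\,\varepsilon/\log^2n$ for a small constant $c$.

Restrict $(1+M_{ij})$ to any $m\ge1$ columns. We claim that its rows split into $\tilde O(\kappa m)$ classes, within which they agree up to a factor $1+\xi$.

To see this, take a maximal separated set of rows for the parameter $\xi/3$. Its size is at most $n$ and also obeys Theorem 4.2. Take the weighted geometric mean of the two bounds, giving weight $1/h$ to (i), or weight $d/t^2$ to (ii). In the second case, either the weight is $1$ or $n=\lambda^{(d-t)/2}$. Both cases give $\tilde O(\kappa m)$.

Now fix $s$, and put $\omega=\theta/s^2$. Define
$$w_i=\sum_j\min\{S_{ij},\omega\},\qquad e_i=\sum_j(1+M_{ij})S_{ij}.$$
Then $\rho_s(i,i')\le w_i+w_{i'}$ and $\sum_iw_i\le n$. Also $\sum_ie_i\le n(1+\log n)$, because each row of $S$ has entropy at most $\log n$.

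Put the rows with $w_i\le\xi$ into one class. Split the others into $O(\log(n/\xi))$ buckets of the form $W/2<w_i\le W$. A nonempty bucket has $W\le2n\omega$.

Call a column *bad* for a pair of rows if their entries of $1+M$ there differ by a factor greater than $1+\xi$. By random sampling and a union bound over pairs, some set of $m=\tilde O(n\omega/W)$ columns contains a bad column for every pair that has more than $\xi W/\omega$ of them. The claim, applied to this set, splits the bucket into $\tilde O(\kappa n\omega/W)$ classes.

For two rows in one of these classes, the bad columns contribute at most $\xi W$ to $\rho_s$. Any other column contributes at most $\xi(1+\nu)e^{-\nu}$, where $\nu=\min\{M_{ij},M_{i'j}\}$. Thus
$$\rho_s(i,i')\le\xi\,(2w_i+e_i+e_{i'}).$$

Cut each class into as many groups of size $s$ as possible. These groups have total spread $O(\xi n\log n)$. Fewer than $s$ rows remain in each class, and we group them arbitrarily. Their spread is at most twice the sum of their $w_i$, which is at most
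$$2\xi n+\sum_{W}\tilde O(\kappa n\omega/W)\,sW=2\xi n+\tilde O(\kappa n\theta).$$

The same argument applies to the columns, since it used only the rank and range of $1+M$ and two sums over the whole matrix. Theorem 3.1 gives
$$\mathrm{OPT}_\theta(S)\le O(\xi n\log^2n)+\tilde O(\kappa n\theta).$$
This is at most $\varepsilon n$ for some $\theta=\varepsilon/\tilde O(\kappa)$. An optimal solution then has error at most $\varepsilon n$ and uses at most $\varepsilon n/\theta=\tilde O(\kappa n)$ blocks. ∎
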